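# STRONG REGULARITY OF ELLIPTIC GENERALIZED EQUATIONS WITH POINTWISE CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In this paper, we study variational inequalities in $H^1_0$ whose unknown takes values in an arbitrary finite-dimensional closed convex set containing the origin. We show that the curvature term governing stability under $H^{-1}$-perturbations is the integral of the finite-dimensional term, after the latter has been convexified with respect to the multiplier. For operators with a coercive-plus-compact derivative, this gives a second-order condition that is equivalent to local strong monotonicity and, at local minimizers, to strong regularity. The convexification changes nothing for the semidefinite cone, but is needed for every nonsimple polyhedron. We also determine the cone reducible sets for which strict complementarity and a nonsingular linearization guarantee strong regularity.

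## 1. Introduction

In this paper, we consider the parameterized generalized equations

$$(VI_u)\qquad -F(x,u)\in N_C(x),\qquad C:=\{x\in X:\ x(\omega)\in K\ \text{for a.e. }\omega\in\Omega\}. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is a nonempty bounded open set, $Y$ is a Euclidean space of dimension $\ell$, $X:=H^1_0(\Omega;Y)$, $U$ is a Banach space, and $F:X\times U\to X^*$. The set $K\subset Y$ is closed and convex, and $0\in K$. Replacing $Y$ by the span of $K$, we assume that $\operatorname{int}(K)\neq\emptyset$.

Let $x_0$ solve $(VI_{u_0})$, and put $\lambda_0:=-F(x_0,u_0)$. We assume throughout that $F$ is continuously differentiable near $(x_0,u_0)$ and that

$$A:=D_xF(x_0,u_0)=A_0+A_1,\qquad A_0\ \text{is coercive},\quad A_1\ \text{is compact}. \tag{1.2}$$

A typical example is $F(x,u)=-\Delta x+\varphi(x)-u$, where $\varphi:Y\to Y$ has a bounded continuous derivative.

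The solution $x_0$ is *strongly regular* if, for all small $p\in X^*$, the inclusion

$$p\in T(x):=-\lambda_0+A(x-x_0)+N_C(x) \tag{1.3}$$

has exactly one solution in a fixed neighborhood of $x_0$, and this solution is Lipschitz continuous in $p$. By Robinson's theorem [17], $(VI_u)$ then has a locally unique Lipschitz continuous solution $\bar x(u)$ for $u$ near $u_0$.

In finite dimensions, strong regularity is well understood. Polyhedral sets are treated in [6, 17] and the semidefinite cone in [20]; see also [15] on tilt stability and [11] on the Aubin property. For cone reducible sets, Shapiro [19] derived a linearization containing a curvature term, the so-called sigma term. He also observed that under strict complementarity the problem reduces to the implicit function theorem.

For (1.1) this reduction is not available, since $x_0(\omega)$ passes through different faces of $K$ and $H^1$-small perturbations need not be uniformly small. The scalar obstacle problem is analyzed in [8, 12, 16], and polyhedricity for linearly independent affine constraints is proved in [21]. There are also general Hilbert space criteria for stability [13] and for differentiability [4]. They involve second-order objects of the set $C$, which one still has to compute. As far as we know, the object relevant to stability has not been computed for a general $K$, or even for the semidefinite cone.

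We compute it for every $K$. Let $\kappa_K(y,\nu,h)$ be the lower limit of the second-order difference quotients of $K$ at points near $(y,\nu)$. Let $\hat\kappa_K$ be its convex envelope *with respect to the normal vector* $\nu$. Write $\lambda_0=\nu\mu$ with a nonnegative measure $\mu$. Theorem 3.1 shows that the corresponding lower limit for $C$ is

$$\Sigma(h):=\int_\Omega\hat\kappa_K\big(x_0(\omega),\nu(\omega),h(\omega)\big)\,d\mu(\omega). \tag{1.4}$$

The envelope appears because a multiplier close to $\lambda_0$ in $H^{-1}$ can oscillate between different normal directions. The formula has three consequences.

- Positivity of $\langle Ah,h\rangle+\Sigma(h)$ for $h\ne0$ is equivalent to local strong monotonicity and implies strong regularity. At a local minimizer of an optimization problem, it is equivalent to strong regularity (Theorem 4.1). No smoothness of $K$ and no strict complementarity are needed.
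- For the semidefinite and ice-cream cones, $\hat\kappa_K=\kappa_K$. Hence Sun's second-order criterion [20] carries over to $H^1_0$ (Corollary 5.1). For a polyhedron, $\hat\kappa_K=\kappa_K$ iff the polyhedron is simple.
- Among cone reducible sets, the implicit function theorem under strict complementarity holds exactly for a class that we call simple (Theorems 6.1 and 6.2). Here $F$ need not be monotone or a gradient. The theorem holds for the semidefinite cone and fails for the octahedron.

We do not characterize strong regularity at arbitrary solutions. Away from local minimizers and from the setting of Theorem 6.1, our condition is only sufficient.

The lower estimate in Theorem 3.1 uses a duality argument familiar from convex functionals of measures [2]. The upper estimate uses many small random balls, as in [9]. Related perforations appear in [5] and, for the scalar obstacle problem, in [8].

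We use the following notation. The norm of $Y$ is $|\cdot|$, and $\|x\|:=\|\nabla x\|_{L^2}$. The tangent and normal cones are $T_K(y)$ and $N_K(y)$, and $L(y)$ is the lineality space of $T_K(y)$. Elements of $X$ are identified with their quasi-continuous representatives, and "q.e." means outside a set of capacity zero. Recall that a convergent sequence in $X$ has a q.e. convergent subsequence. We fix a closed ball in $K$ with center $e$ and radius $\rho>0$. Then

$$\rho|\nu|\le\langle\nu,y-e\rangle\qquad\text{for all }\nu\in N_K(y). \tag{1.5}$$

## 2. Strict Curvature and Its Relaxation

In this section, $S$ is a closed convex subset of a Hilbert space. Second-order difference quotients with a moving base point go back to [14].

**Definition 2.1.** The *strict curvature* of $S$ is

$$\kappa_S(x,\lambda,h):=\inf\ \liminf_{k\to\infty}\frac{-2\langle\lambda_k,h_k\rangle}{t_k}.$$

The infimum is over all $t_k\downarrow0$ and all norm convergent sequences $(x_k,\lambda_k,h_k)\to(x,\lambda,h)$ with $\lambda_k\in N_S(x_k)$ and $x_k+t_kh_k\in S$. If $h_k$ is only required to converge weakly, we write $\kappa^w_S$.

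Clearly, $0\le\kappa_S^w\le\kappa_S$. The function $\kappa_S$ is lower semicontinuous in the norm topology and positively homogeneous in $\lambda$. It equals $+\infty$ if $\lambda\notin N_S(x)$.

**Lemma 2.1.** *Let $\kappa_S(x,\lambda,h)<a<\infty$. Then arbitrarily close to $(x,\lambda,h)$ there is a triple $(\bar x,\bar\lambda,\bar h)$ with the following property. There is a continuous curve $(x_\tau,\lambda_\tau)$, $\tau\ge0$, in the graph of $N_S$, starting at $(\bar x,\bar\lambda)$, such that $x_\tau=\bar x+\tau\bar h+o(\tau)$ and, for all small $\tau>0$,*

$$-2\langle\bar\lambda,x_\tau-\bar x\rangle\le a\tau^2,\qquad\langle\lambda_\tau-\bar\lambda,x_\tau-\bar x\rangle\le a\tau^2. \tag{2.1}$$

**Proof.** Identify the space with its dual, and fix $a'$ with $\kappa_S(x,\lambda,h)<a'<a$. Take $(x',\lambda',h')$ close to $(x,\lambda,h)$ and a small $t>0$ such that $\lambda'\in N_S(x')$, $x'+th'\in S$, and $-2\langle\lambda',h'\rangle\le a't$. Put $\varepsilon:=\sqrt t$ and $z(s):=x'+\varepsilon\lambda'+sh'$. Let $x(s)$ be the projection of $z(s)$ onto $S$, and set

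$$\lambda(s):=\varepsilon^{-1}(z(s)-x(s)),\qquad\phi(s):=(2\varepsilon)^{-1}\operatorname{dist}(z(s),S)^2.$$

Then $\phi'(s)=\langle\lambda(s),h'\rangle$ is Lipschitz continuous, and $\phi(t)\le\phi(0)$. Hence

$$\int_0^t(t-s)\phi''(s)\,ds=\phi(t)-\phi(0)-t\phi'(0)\le a't^2/2.$$

Therefore, there is $s\in(0,t)$ at which $x(\cdot)$ is differentiable and $\phi''(s)\le a'$.

Let $\delta x$ and $\delta\lambda$ be the increments from $s$ to $s+\tau$. Since $\delta x+\varepsilon\,\delta\lambda=\tau h'$, we have

$$\begin{aligned}2[\phi(s+\tau)-\phi(s)-\tau\phi'(s)]&=-2\langle\lambda(s),\delta x\rangle+\varepsilon\|\delta\lambda\|^2,\\ \tau[\phi'(s+\tau)-\phi'(s)]&=\langle\delta\lambda,\delta x\rangle+\varepsilon\|\delta\lambda\|^2.\end{aligned}$$

Both left-hand sides equal $\phi''(s)\tau^2+o(\tau^2)$. This gives (2.1) for the curve $(x(s+\tau),\lambda(s+\tau))$. Since $\langle\delta\lambda,\delta x\rangle\ge0$, the second identity also gives $\|\dot x(s)-h'\|^2\le\varepsilon a'$. Finally, $\|x(s)-x'\|\le t\|h'\|$ and $\|\lambda(s)-\lambda'\|\le\sqrt t\,\|h'\|$. ☐

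**Definition 2.2.** The *relaxed curvature* of $K$ is

$$\hat\kappa_K(y,\nu,h):=\inf\Big\{\sum_i\kappa_K(y,\nu_i,h):\ \nu=\sum_i\nu_i,\ \ \nu_i\in N_K(y)\Big\}, \tag{2.2}$$

where the sums are finite.

Taking base points in $\operatorname{int}(K)$, we see that $\kappa_K(y,0,h)=0$ for $y\in K$. By Carathéodory's theorem for cones, $\ell+1$ terms suffice in (2.2). By (1.5), $\rho\sum|\nu_i|\le|\nu|\,|y-e|$. It follows that the infimum is attained for $\nu\in N_K(y)$, and that $\hat\kappa_K(y,\cdot,h)$ is sublinear and lower semicontinuous.

**Lemma 2.2.** *There are mappings $w_j\in C_c^\infty(Y\times Y;Y)$ and numbers $\delta_j>0$, $j=1,2,\dots$, with $w_1=0$, such that for all $\nu\in N_K(y)$ and $h\in Y$,*

$$\langle\nu,w_j(y,h)\rangle\le-2\langle\nu,h\rangle/t\qquad\text{if }0<t<\delta_j\text{ and }y+th\in K, \tag{2.3}$$

$$\hat\kappa_K(y,\nu,h)=\sup_j\,\langle\nu,w_j(y,h)\rangle. \tag{2.4}$$

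**Proof.** Any continuous mapping satisfying (2.3) satisfies $\langle\nu,w_j(y,h)\rangle\le\kappa_K(y,\nu,h)$. By linearity in $\nu$, the same inequality holds with $\hat\kappa_K$.

Now fix $y\in K$ and $h\in Y$. The function $\hat\kappa_K(y,\cdot,h)$ is the supremum of its linear minorants $\langle\cdot,\bar w\rangle$. Given such a $\bar w$ and $\gamma>0$, choose $w$ in a fixed countable dense subset of $Y$ with $|w-\bar w-\gamma(e-y)|<\gamma\rho$. By (1.5), $\langle\nu,w\rangle<\kappa_K(y,\nu,h)$ for all unit vectors $\nu\in N_K(y)$.

It follows that $\langle\nu',w\rangle\le-2\langle\nu',h'\rangle/t$ whenever $(y',h',t)$ is close to $(y,h,0)$, $t>0$, $\nu'\in N_K(y')$, and $y'+th'\in K$. Indeed, a sequence of violations with $|\nu'|=1$ would contradict the preceding strict inequality in the limit.

The right-hand side of (2.3) is nonnegative. Hence $\chi w$ satisfies (2.3) for every smooth cutoff $0\le\chi\le1$ supported sufficiently close to $(y,h)$. We can take $\chi$ from a fixed countable family, with $\chi(y,h)=1$. Since $\gamma$ is arbitrary, the mappings so obtained satisfy (2.4). ☐

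## 3. Curvature of Pointwise Constraints

We first describe normals to $C$. The arguments are standard (cf. [3, 21]).

**Lemma 3.1.** (i) *For each $h\in X$, there are Borel functions $\theta_k:\Omega\to[0,1]$ such that $\theta_kh\in X$ is bounded and compactly supported, and $\theta_kh\to h$ in $X$ and q.e.*

(ii) *Let $\lambda\in N_C(x)$. Then $\lambda=\nu\mu$, where $\mu$ is a nonnegative Radon measure vanishing on sets of capacity zero, $|\nu|=1$, and $\nu(\omega)\in N_K(x(\omega))$ $\mu$-a.e. For bounded compactly supported $h\in X$, we have $\langle\lambda,h\rangle=\int\langle\nu,h\rangle d\mu$. Moreover,*

$$\langle\lambda,h\rangle\le\int\langle\nu,h\rangle^+d\mu\qquad\text{for all }h\in X, \tag{3.1}$$

$$-\langle\lambda,h\rangle\ge\int-\langle\nu,h\rangle\,d\mu\qquad\text{if }x+th\in C\text{ for some }t>0. \tag{3.2}$$

**Proof.** (i) Let $\phi_k\in C_c^\infty(\Omega)$ converge to $|h|$ in $H^1_0$. Project $h(\omega)$ onto the ball of radius $\phi_k^+(\omega)$ centered at $0$. The resulting functions are bounded in $X$ and converge to $h$ in $L^2$. Now apply Mazur's lemma.

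(ii) Let $\theta\in C_c^\infty(\Omega;[0,1])$. If $\phi\in C_c^\infty(\Omega;Y)$ is supported in $\{\theta=1\}$ and $|\phi|\le\rho$, then $x+\theta(e-x)+\phi\in C$. Hence $\langle\lambda,\phi\rangle\le\langle\lambda,\theta(x-e)\rangle$, and so $\lambda$ is a Radon measure. Let $\lambda=\nu\mu$ be its polar decomposition.

A compact set of capacity zero admits cutoff functions that tend to $0$ in $H^1_0$ and whose supports shrink to the set. Therefore $\lambda$, and hence $\mu$, vanishes on sets of capacity zero. The integral formula follows by mollification and dominated convergence.

Apply this formula to $h=\theta\chi(x)(y-x)$, where $\chi\in C_c^\infty(Y;[0,1])$ and $y$ runs through a countable dense subset of $K$. Since $x+h\in C$, we get $\nu\in N_K(x)$ $\mu$-a.e. Finally, (i) gives $\langle\lambda,h\rangle=\lim\int\theta_k\langle\nu,h\rangle d\mu$ for every $h\in X$. This implies (3.1) and, by Fatou's lemma, (3.2). ☐

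**Theorem 3.1.** *Let $\lambda=\nu\mu\in N_C(x)$ and $h\in X$. Then*

$$\kappa_C^w(x,\lambda,h)=\kappa_C(x,\lambda,h)=\int_\Omega\hat\kappa_K\big(x(\omega),\nu(\omega),h(\omega)\big)\,d\mu(\omega). \tag{3.3}$$

**Proof.** Denote the integral by $I$. Step 1 shows that $\kappa_C^w\ge I$. Steps 2–4 show that $\kappa_C\le I$. In those steps we assume that $I<\infty$ and repeatedly use the lower semicontinuity of $\kappa_C$.

*Step 1: the lower estimate.* Take sequences as in the definition of $\kappa_C^w$, and write $\lambda_k=\nu_k\mu_k$. Let $\theta_1,\dots,\theta_m\in C_c^\infty(\Omega)$ be nonnegative with $\sum\theta_j\le1$, and put $v_k:=\sum_j\theta_jw_j(x_k,h_k)$. By (3.2) and (2.3), for large $k$,

$$-2\langle\lambda_k,h_k\rangle/t_k\ge\int\langle\nu_k,v_k\rangle\,d\mu_k=\langle\lambda_k,v_k\rangle.$$

The sequence $v_k$ is bounded in $X$ and converges in $L^2$ to $\sum_j\theta_jw_j(x,h)$. It therefore converges weakly in $X$. Since $\lambda_k\to\lambda$ in norm, we obtain

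$$\kappa_C^w(x,\lambda,h)\ge\sum_{j=1}^m\int\theta_jf_j\,d\mu,\qquad f_j:=\langle\nu,w_j(x,h)\rangle.$$

Partition $\Omega$ according to the first index at which $\max_{j\le m}f_j$ is attained. Let the $\theta_j$ approximate the indicators of compact subsets of the parts. By inner regularity, $\kappa^w_C\ge\int\max_{j\le m}f_j\,d\mu$. The integrand is nonnegative because $f_1=0$. Letting $m\to\infty$ and using (2.4), we get $\kappa_C^w\ge I$.

*Step 2: finitely many balls.* Suppose that $x=y_j$ and $h=h_j$ are constant on disjoint closed balls $D_1,\dots,D_N\subset\Omega$. Suppose also that $\lambda=\sum a_j\beta_j$, where $a_j\in N_K(y_j)$ and $\beta_j$ is the uniform probability measure on the ball concentric with $D_j$ of half the radius. We claim that

$$\kappa_C(x,\lambda,h)\le\sum_j\kappa_K(y_j,a_j,h_j). \tag{3.4}$$

We may assume that the sum is finite. Choose $\psi_j\in C_c^\infty(\operatorname{int}D_j;[0,1])$ equal to $1$ on the support of $\beta_j$, and put $\psi_0:=1-\sum\psi_j$. Choose $\tilde h\in C_c^\infty(\Omega;Y)$ close to $h$. Put $\tilde x:=(1-\delta)x+\delta\theta e$, where $\theta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on the support of $\tilde h$ and $\delta>0$ is small. Then $\tilde x+\tau\tilde h\in C$ for all small $\tau\ge0$.

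Given $\varepsilon>0$, apply Lemma 2.1 to $K$ at $(y_j,a_j,h_j)$ with $a=\kappa_K(y_j,a_j,h_j)+\varepsilon$. We obtain nearby triples $(\bar y_j,\bar a_j,\bar h_j)$ and curves $y_{j,\tau}$ in $K$. For small $\tau$, the function

$$x^\tau:=\psi_0(\tilde x+\tau\tilde h)+\sum_j\psi_jy_{j,\tau}$$

belongs to $C$, and $\bar\lambda:=\sum\bar a_j\beta_j\in N_C(x^0)$. The quotients $(x^\tau-x^0)/\tau$ converge in $X$ to $\bar h:=\psi_0\tilde h+\sum\psi_j\bar h_j$. By (2.1),

$$\kappa_C(x^0,\bar\lambda,\bar h)\le\sum_j\kappa_K(y_j,a_j,h_j)+N\varepsilon.$$

The triple $(x^0,\bar\lambda,\bar h)$ can be made arbitrarily close to $(x,\lambda,h)$. This proves (3.4).

*Step 3: sampling.* Suppose that $x$ and $h$ are bounded and that $\mu\in H^{-1}(\Omega)$ has compact support. The case $\mu=0$ is Step 2 with $N=0$. Otherwise, rescaling $\nu$, we assume that $\mu$ is a probability measure.

By measurable selection of minimizers [18, Theorem 14.37], there is a measurable decomposition $\nu=\sum_{i=0}^{\ell}\nu_i$ attaining (2.2) $\mu$-a.e. Its terms are bounded by (1.5). Let $(\omega_j,i_j)$, $j=1,\dots,N$, be independent samples from the product of $\mu$ and the uniform distribution on $\{0,\dots,\ell\}$. Put $\xi_j:=(\ell+1)\nu_{i_j}(\omega_j)$. The mean of the random measure $\xi_j\delta_{\omega_j}$ is $\lambda$. By the law of large numbers,

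$$\frac1N\sum_{j=1}^N\kappa_K\big(x(\omega_j),\xi_j,h(\omega_j)\big)\to I\quad\text{in probability as }N\to\infty. \tag{3.5}$$

First let $n=1$. Dirac masses are then bounded in $H^{-1}$, so $\lambda':=N^{-1}\sum\xi_j\delta_{\omega_j}$ satisfies $\mathbb E\|\lambda'-\lambda\|^2=O(1/N)$. Fix a large $N$ and a realization for which $\lambda'$ is close to $\lambda$ and the average in (3.5) is close to $I$. An arbitrarily small change in $X$ makes $x$ and $h$ constant near each $\omega_j$, preserving their values at these points and the inclusion $x\in C$. Choose disjoint intervals $D_j$ very close to $\omega_j$ inside the intervals of constancy. Replacing $\delta_{\omega_j}$ by $\beta_j$ changes $\lambda'$ arbitrarily little. Now (3.4) gives $\kappa_C\le I$.

Now let $n\ge2$. For small $r>0$, put

$$g(r):=r^{2-n},\ \ R:=2r\quad(n\ge3),\qquad\qquad g(r):=\log(1/r),\ \ R:=\sqrt r\quad(n=2).$$

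Let $\phi$ equal $1$ on the ball of radius $r$ about $0$, vanish outside the ball of radius $R$, and be harmonic in between. Let $D_j$ be the closed ball of radius $r$ about $\omega_j$, define $\beta_j$ as in Step 2, and put $\phi_j:=\phi(\cdot-\omega_j)$.

The scalar product of nonnegative measures in $H^{-1}$ is given by the Green function of $\Omega$. This function is nonnegative, and it is comparable to $g(|\omega-\omega'|)$ for nearby points of a compact set. Consequently,

$$\int|\nabla\phi|^2\le\frac c{g(r)},\qquad\|\beta_j\|^2\le c\,g(r),\qquad\iint_{|\omega-\omega'|\le2R}g(|\omega-\omega'|)\,d\mu\,d\mu\to0\quad(r\to0). \tag{3.6}$$

Fix $M\ge1$, take $N:=\lceil Mg(r)\rceil$, and let $r\to0$. Constants denoted by $c$ do not depend on $M$ or $r$. We need three estimates.

(a) Put $\sigma:=N^{-1}\sum\beta_j$ and $\lambda':=N^{-1}\sum\xi_j\beta_j$. Their means are mollifications of $\mu$ and $\lambda$, and so converge to $\mu$ and $\lambda$ in $H^{-1}$. By independence and (3.6), their variances in $H^{-1}$ are at most $c/M$.

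(b) Let $J$ be the set of $j$ such that $|\omega_j-\omega_{j'}|>2R$ for all $j'\ne j$. The expected proportion of indices outside $J$ is at most $N(\mu\otimes\mu)\{|\omega-\omega'|\le2R\}$. This tends to $0$ by (3.6), because $N/g(2R)$ stays bounded.

(c) Put $z:=(x,h)$ and

$$z'=(x',h'):=z+\sum_{j\in J}\phi_j\,(z(\omega_j)-z).$$

Then $x'\in C$, and $z'=z(\omega_j)$ on $D_j$ for $j\in J$. Let $E$ be the union of the supports of the $\phi_j$. We have

$$\|z'-z\|^2\le2\int_E|\nabla z|^2+2\sum_{j=1}^N\int|\nabla\phi_j|^2\,|z-z(\omega_j)|^2.$$

The first term tends to $0$ because $NR^n\to0$. With the probability kernel $\gamma_r:=|\nabla\phi|^2/\int|\nabla\phi|^2$, the expectation of the second term is at most

$$cM\int\Big(\gamma_r*|z|^2-|z|^2-2\langle z,\gamma_r*z-z\rangle\Big)\,d\mu.$$

Since $z$ is bounded, $|z|^2\in H^1_0$. Thus $\gamma_r*|z|^2\to|z|^2$ and $\gamma_r*z\to z$ in $H^1(\mathbb R^n)$, and hence in $L^1(\mu)$. So the expectation tends to $0$.

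By (a)–(c), (3.5), and Markov's inequality, we can choose realizations along a sequence $r\to0$ such that

$$\|\sigma-\mu\|+\|\lambda'-\lambda\|\le c/\sqrt M,\qquad|J|/N\to1,\qquad z'\to z,$$

and the averages in (3.5) tend to $I$.

It remains to discard the indices outside $J$. Put $\sigma':=N^{-1}\sum_{j\notin J}\beta_j$. Since $0\le\sigma'\le\sigma$, we have, in the scalar product of $H^{-1}$,

$$\|\sigma'\|^2\le(\sigma',\sigma)\le(\sigma',\mu)+\|\sigma'\|\,\|\sigma-\mu\|.$$

Thus $\sigma'$ is bounded in $H^{-1}$. Its mass tends to $0$, so it tends weakly to $0$, and hence $\limsup\|\sigma'\|\le c/\sqrt M$. As the $\xi_j$ are bounded, $\lambda'':=N^{-1}\sum_{j\in J}\xi_j\beta_j$ satisfies $\limsup\|\lambda''-\lambda\|\le c/\sqrt M$. By (3.4), $\kappa_C(x',\lambda'',h')\le I+o(1)$. Letting $r\to0$ and then $M\to\infty$, we obtain $\kappa_C(x,\lambda,h)\le I$.

*Step 4: the general case.* A Radon measure vanishing on sets of capacity zero is exhausted by an increasing sequence of compact sets on which its restrictions belong to $H^{-1}$ [7, Theorem 2.2.4]. Let $E_k$ be the intersection of the $k$th set with $\{|x|+|h|\le k\}$. Let $\Theta$ be the set of Borel functions $\theta:\Omega\to[0,1]$ that vanish outside some $E_k$.

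The set $\{\theta\lambda:\theta\in\Theta\}\subset X^*$ is convex. Its support function at $v\in X$ is $\int\langle\nu,v\rangle^+d\mu$. By (3.1) and the separation theorem, its norm closure contains $\lambda$.

Fix $\theta\in\Theta$. Let $x^s$ and $h^s$ be the pointwise projections of $x$ and $h$ onto the ball of radius $s$ about $0$. Then $x^s\in C$, and $(x^s,h^s)\to(x,h)$ in $X\times X$ as $s\to\infty$. For large $s$, the two pairs agree on $\{\theta>0\}$. Step 3 gives $\kappa_C(x^s,\theta\lambda,h^s)\le I$. It remains to let $s\to\infty$ and then $\theta\lambda\to\lambda$. ☐

## 4. Strong Regularity of Elliptic Generalized Equations

From now on, $\lambda_0=\nu\mu$ is the decomposition of Lemma 3.1, and $\Sigma$ is defined by (1.4).

**Theorem 4.1.** *Let $x_0$ solve $(VI_{u_0})$, and suppose that (1.2) holds. Then the following conditions are equivalent.*

(i) *$\langle Ah,h\rangle+\Sigma(h)>0$ for all $h\in X\setminus\{0\}$.*

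(ii) *There is $\alpha>0$ such that, for all $(x,\lambda)$ and $(x',\lambda')$ in the graph of $N_C$ near $(x_0,\lambda_0)$,*

$$\langle A(x'-x)+\lambda'-\lambda,\ x'-x\rangle\ge\alpha\|x'-x\|^2.$$

*These conditions imply that $x_0$ is strongly regular. If $F(\cdot,u_0)=Df$ for a real-valued function $f$, then they are also equivalent to the following condition.*

(iii) *The point $x_0$ is a local minimizer of $f$ on $C$ and is strongly regular.*

**Proof.** Suppose that (i) holds and (ii) fails. Then there are pairs $(x_k,\lambda_k)$ and $(x_k+t_kh_k,\lambda_k')$ in the graph, both converging to $(x_0,\lambda_0)$, with $t_k\downarrow0$, $\|h_k\|=1$, and

$$\limsup_{k\to\infty}\Big[\langle Ah_k,h_k\rangle-\frac{\langle\lambda_k,h_k\rangle}{t_k}-\frac{\langle\lambda_k',-h_k\rangle}{t_k}\Big]\le0.$$

We may assume that $h_k\to h$ weakly. By Theorem 3.1, the lower limit of the last two terms together is at least $\frac12(\Sigma(h)+\Sigma(-h))$. By (1.2), the lower limit of the first term is at least $\langle Ah,h\rangle$, and it is positive if $h=0$. This is a contradiction both for $h=0$ and, by (i) applied to $\pm h$, for $h\ne0$.

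Conversely, let (ii) hold and $\Sigma(h)<a<\infty$. By Theorem 3.1 and Lemma 2.1, there are $\bar h$ arbitrarily close to $h$ with $\langle A\bar h,\bar h\rangle+a\ge\alpha\|\bar h\|^2$. This gives (i).

Condition (ii) says that the mapping $T$ in (1.3) is strongly monotone near the point $(x_0,0)$ of its graph. This yields local uniqueness and the Lipschitz estimate. To prove existence, identify $X^*$ with $X$ and take $\gamma>0$ with $\gamma\|A\|<1$. The resolvent $\mathcal R:=(\mathrm{Id}+\gamma T)^{-1}$ is everywhere defined and Lipschitz continuous, and $\mathcal R(x_0)=x_0$. By (ii), its Lipschitz constant near $x_0$ is at most $(1+\gamma\alpha)^{-1}$. For small $p$, the mapping $x\mapsto\mathcal R(x+\gamma p)$ is therefore a contraction of a small ball about $x_0$. Its fixed point solves (1.3).

Now let $F(\cdot,u_0)=Df$, and assume (i). Suppose that there are points $x_0+t_kh_k\in C$ with $t_k\downarrow0$, $\|h_k\|=1$, and $f(x_0+t_kh_k)<f(x_0)$. Then

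$$\langle Ah_k,h_k\rangle-2\langle\lambda_0,h_k\rangle/t_k\le o(1), \tag{4.1}$$

which leads to a contradiction as in the first paragraph. Hence (iii) holds.

Finally, assume (iii). By Robinson's theorem, the inclusion $p\in Df(x)+N_C(x)$ has a locally unique solution $s(p)$, with some Lipschitz constant $c>0$. Choose a closed ball $V$ about $x_0$ so small that $f(x)-\frac12\langle A_1x,x\rangle$ is strongly convex on $V$ and $x_0$ is the only minimizer of $f$ on $C\cap V$. The latter is possible because $x_0$ is an isolated solution.

The function $f-\langle p,\cdot\rangle$ is weakly lower semicontinuous on $C\cap V$, so it has a minimizer $x_p$ there. As $p\to0$, we have $f(x_p)\to f(x_0)$. Hence $x_p\to x_0$ weakly and then, by strong convexity and compactness of $A_1$, in norm. Thus $x_p=s(p)$ for small $p$.

Consequently, near $0$ the mapping $s$ is the gradient of the convex function $p\mapsto\max_{x\in C\cap V}\{\langle p,x\rangle-f(x)\}$. A $c$-Lipschitz gradient of a convex function is cocoercive:

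$$\langle p'-p,\ s(p')-s(p)\rangle\ge c^{-1}\|s(p')-s(p)\|^2.$$

The usual proof of this inequality uses only points within distance $\|p'-p\|$ of $p$ or $p'$, so it applies near $0$. For $(x,\lambda)$ in the graph of $N_C$ near $(x_0,\lambda_0)$, we have $x=s(Df(x)+\lambda)$. Since $D^2f$ is continuous, (ii) follows with any $\alpha\in(0,1/c)$. ☐

## 5. Cone Reducible Sets

We now make $\Sigma$ explicit. Following [1, 19], the set $K$ is *cone reducible* if each $y\in K$ has a neighborhood in which $K$ coincides with $\Xi^{-1}(Q)$. Here $Q$ is a pointed closed convex cone, $\Xi$ is twice continuously differentiable, $\Xi(y)=0$, and $D\Xi(y)$ is onto. Each $\nu\in N_K(y)$ then has the form $D\Xi(y)^*\zeta$ with a unique $\zeta\in N_Q(0)$.

**Proposition 5.1.** *In this notation,*

$$\kappa_K(y,\nu,h)=\langle\zeta,D^2\Xi(y)(h,h)\rangle+\kappa_Q(0,\zeta,D\Xi(y)h). \tag{5.1}$$

*The same identity holds for $\hat\kappa_K$ and $\hat\kappa_Q$. In both identities, the last term is either $0$ or $+\infty$.*

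**Proof.** Complete $\Xi$ to a local $C^2$-diffeomorphism. It maps $K$ locally onto the product of $Q$ and a linear space. It also matches the sequences admissible in Definition 2.1 for these two sets, through the relations

$$\nu_k=D\Xi(y_k)^*\zeta_k,\qquad\Xi(y_k+t_kh_k)=\Xi(y_k)+t_kz_k.$$

By Taylor's formula,

$$-2\langle\nu_k,h_k\rangle/t_k=-2\langle\zeta_k,z_k\rangle/t_k+\langle\zeta,D^2\Xi(y)(h,h)\rangle+o(1).$$

This proves (5.1). The first term of (5.1) is linear in $\zeta$, so the identity passes to the envelopes.

At the vertex of $Q$, we can multiply both the base points and $t_k$ by numbers $s_k$ tending to infinity sufficiently slowly. This divides the quotients by $s_k$. Hence every finite value of $\kappa_Q(0,\cdot,\cdot)$ is zero. ☐

The first term in (5.1) is the curvature term of [19]. Thus relaxation leaves this term unchanged, but it can enlarge the set of directions on which positivity must be tested.

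**Example 5.1.** Let $K=\{y:\langle a_i,y\rangle\le b_i,\ i=1,\dots,m\}$, with no redundant inequalities. Let $G$ be the smallest face of $N_K(y)$ containing $\nu$. Then $\kappa_K(y,\nu,h)=0$ if $h\perp G$, and $\kappa_K(y,\nu,h)=+\infty$ otherwise.

Indeed, if $h\perp G$, we use base points whose normal cone is $G$. Conversely, along a subsequence of any admissible sequence, $N_K(y_k)$ is a fixed face of $N_K(y)$. This face contains $\nu$, and hence $G$. So $\langle\cdot,h\rangle\le0$ on $G$. Bounded quotients force $\langle\nu,h\rangle=0$, and therefore $h\perp G$.

Each active $a_i$ spans an extreme ray of $N_K(y)$. It follows that

$$\hat\kappa_K(y,\nu,h)=\begin{cases}0&\text{if }\nu\in\operatorname{cone}\{a_i:\ \langle a_i,y\rangle=b_i,\ \langle a_i,h\rangle=0\},\\+\infty&\text{otherwise.}\end{cases}$$

Thus every representation of $\nu$ by the active normals contributes test directions. In finite dimensions, conditions of this kind arise when the individual constraints are perturbed [10]. Here they are forced by perturbations of $F$ alone.

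**Example 5.2.** Let $K=\mathcal S^m_+$ be the cone of positive semidefinite matrices, and let $\nu=-\Lambda$ with $\Lambda\succeq0$ and $\Lambda y=0$. Denote by $P_y$ the orthogonal projector onto $\ker y$, and by $y^\dagger$ the pseudoinverse. Then

$$\hat\kappa_K(y,-\Lambda,h)=\kappa_K(y,-\Lambda,h)=\begin{cases}2\operatorname{tr}(\Lambda hy^\dagger h)&\text{if }\Lambda hP_y=0,\\+\infty&\text{otherwise.}\end{cases} \tag{5.2}$$

To see this, take for $\Xi$ the Schur complement of the block corresponding to the range of $y$. The first term in (5.1) is then $2\operatorname{tr}(\Lambda hy^\dagger h)$, so it suffices to treat $y=0$.

If $\Lambda h=0$, we use small multiples of the projector onto $\ker\Lambda$ as base points. Conversely, take an admissible sequence with bounded quotients, and put $M_k:=y_k+t_kh_k\succeq0$. Since $\Lambda_ky_k=0$ and $M_k\to0$,

$$t_k^2|\Lambda_kh_k|^2=|\Lambda_kM_k|^2\le|M_k|\,|\Lambda_k|\operatorname{tr}(\Lambda_kM_k)=o(t_k^2).$$

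Hence $\Lambda h=0$. This proves the formula for $\kappa_K$. It is convex in $\Lambda$, so $\hat\kappa_K=\kappa_K$.

**Example 5.3.** For the ice-cream cone $K=\{(s,z):s\ge|z|\}$, we also have $\hat\kappa_K=\kappa_K$. At nonzero boundary points, $Q$ is a half-line and Example 5.1 applies. At the vertex, we claim that $\kappa_K(0,\nu,h)=0$ iff $h\in\operatorname{span}(K\cap\nu^\perp)$.

For sufficiency, use base points in the relative interior of $K\cap\nu^\perp$. For necessity, let $\nu\ne0$ and take an admissible sequence with bounded quotients. Then $\langle\nu,h\rangle=0$. If $y_k=0$ infinitely often, then $h\in K$ and we are done. Otherwise, $y_k$ and $\nu_k$ are positive multiples of $(1,b_k)$ and $(-1,b_k)$, where $|b_k|=1$. Write $y_k+t_kh_k=(s_k,z_k)$. The component of $z_k$ orthogonal to $b_k$ has squared norm at most

$$(s_k-\langle z_k,b_k\rangle)(s_k+\langle z_k,b_k\rangle)=O(t_k^2)\,o(1).$$

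Hence $h$ is a multiple of $(1,\lim b_k)$, which proves the claim. For $h\ne0$, the normals with $\kappa_K(0,\nu,h)=0$ form a ray or $\{0\}$. So $\kappa_K$ is convex in $\nu$.

Theorem 4.1 and (5.2) give the following counterpart of the criterion in [20].

**Corollary 5.1.** *Let $K=\mathcal S^m_+$ and $F(\cdot,u_0)=Df$, and suppose that (1.2) holds. Let $x_0$ be a local minimizer of $f$ on $C$, and write $Df(x_0)=\Lambda\mu$. Then $x_0$ is strongly regular iff*

$$D^2f(x_0)(h,h)+2\int_\Omega\operatorname{tr}\big(\Lambda\,h\,x_0^\dagger\,h\big)\,d\mu>0$$

*for every nonzero $h\in X$ such that $\Lambda hP_{x_0}=0$ $\mu$-a.e.*

**Definition 5.1.** A cone reducible set $K$ is *simple* if $\nu\in\operatorname{ri}(N_K(y))$ and $\hat\kappa_K(y,\nu,h)<\infty$ imply that $h\in L(y)$.

With $\kappa_K$ in place of $\hat\kappa_K$, this implication always holds. Indeed, if $\zeta\in\operatorname{int}(N_Q(0))$, then the base points in $Q$ are eventually zero, and so $D\Xi(y)h\in Q\cap\zeta^\perp=\{0\}$. In particular, the semidefinite and ice-cream cones are simple. The next proposition explains the name.

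**Proposition 5.2.** *For the polyhedron of Example 5.1, the following are equivalent: the active normals are linearly independent at every point; $\hat\kappa_K=\kappa_K$; $K$ is simple in the sense of Definition 5.1.*

**Proof.** Linear independence makes the representation of $\nu$ unique, and then $\hat\kappa_K=\kappa_K$ by Example 5.1. We have just seen that this equality implies simplicity.

Now suppose that the active normals are dependent at some point $y$, and choose such a point with a minimal active set. By (1.5), a minimal dependent subset gives a relation

$$\nu:=\sum_{i\in I_1}\alpha_ia_i=\sum_{i\in I_2}\alpha_ia_i,\qquad\alpha_i>0,$$

with $I_1$ and $I_2$ disjoint and nonempty. Since the $a_i$ span distinct extreme rays, $|I_2|\ge2$. The smallest face of $N_K(y)$ containing $\nu$ contains all these normals, and it is the normal cone at some point of $K$. By the choice of $y$, we get $\nu\in\operatorname{ri}(N_K(y))$.

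Fix $j\in I_2$. By minimality of the dependent subset, there is $h$ orthogonal to all $a_i$, $i\in I_1$, but not to $a_j$. Then $\hat\kappa_K(y,\nu,h)=0$ and $h\notin L(y)$. ☐

For example, if $K$ is the unit ball of the $\ell_1$-norm in $\mathbb R^3$, we can take $y=\nu=(0,0,1)$ and $h=(1,-1,0)$.

## 6. Strict Complementarity and the Implicit Function Theorem

In this section, $K$ is cone reducible.

**Definition 6.1.** *Strict complementarity* holds at $x_0$ if

(a) $\nu(\omega)\in\operatorname{ri}(N_K(x_0(\omega)))$ $\mu$-a.e., and

(b) every $h\in X$ that satisfies $h(\omega)\in L(x_0(\omega))$ $\mu$-a.e. satisfies this inclusion q.e.

Condition (a) is the pointwise form of the definition in [19]. Condition (b) says that the multiplier detects the whole contact set. For the scalar obstacle problem, (a) is automatic and (b) is the usual strict complementarity condition (cf. [16]).

By (5.1), $\hat\kappa_K(y,\nu,\cdot)$ is a nonnegative quadratic form on $L(y)$. Hence $\Sigma$ is a quadratic form on the linear space

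$$H:=\{h\in X:\ h(\omega)\in L(x_0(\omega))\ \text{q.e.},\ \ \Sigma(h)<\infty\}.$$

We denote the associated bilinear form by $\Sigma(h,h')$. By Fatou's lemma, $H$ is complete in the norm $(\|h\|^2+\Sigma(h))^{1/2}$. The linearization of (1.1) in a direction $d\in U$ is the linear problem

$$h\in H,\qquad\langle DF(x_0,u_0)(h,d),h'\rangle+\Sigma(h,h')=0\quad\text{for all }h'\in H. \tag{6.1}$$

**Lemma 6.1.** *Let $\lambda_k\in N_C(x_k)$, $(x_k,\lambda_k)\to(x_0,\lambda_0)$, and $t_k\downarrow0$. Then for each $h\in H$, there are $h_k\to h$ in $X$ such that $x_k+t_kh_k\in C$ and*

$$\limsup_{k\to\infty}\,-2\langle\lambda_k,h_k\rangle/t_k\le\Sigma(h).$$

**Proof.** *Directions generated by flows.* Let $v\in C_c^1(\Omega\times Y;Y)$ satisfy $v(\omega,y)\in L(y)$ for $y\in K$. By Nagumo's invariance theorem, the flow $\Phi_t(\omega,\cdot)$ of $v(\omega,\cdot)$ preserves $K$. Put $v_t(\omega,y):=(\Phi_t(\omega,y)-y)/t$. As $t\to0$,

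$$v_t\to v\ \text{ in }C^1,\qquad2(v_t-v)/t\to w:=(D_yv)v\ \text{ uniformly}.$$

All these mappings vanish outside the support of $v$. Thus $h_k:=v_{t_k}(\cdot,x_k)$ converges in $X$ to $h:=v(\cdot,x_0)$, and $x_k+t_kh_k\in C$.

Write $\lambda_k=\nu_k\mu_k$. For smooth compactly supported cutoffs $\theta$ on $\Omega$ and $\chi$ on $Y$, inequality (1.5) gives

$$\rho\int\theta\chi(x_k)\,d\mu_k\le\langle\lambda_k,\theta\chi(x_k)(x_k-e)\rangle=O(1). \tag{6.2}$$

Since $\langle\nu_k,v(\cdot,x_k)\rangle=0$ $\mu_k$-a.e., we obtain

$$-2\langle\lambda_k,h_k\rangle/t_k=-\int\langle\nu_k,w(\cdot,x_k)\rangle\,d\mu_k+o(1)\ \to\ -\int\langle\nu,w(\cdot,x_0)\rangle\,d\mu.$$

For smooth $w$, the convergence follows from $\lambda_k\to\lambda_0$. It extends to continuous $w$ by (6.2) and uniform approximation.

Let $\Xi$ be a reduction at $y\in K$. The field $v(\omega,\cdot)$ is tangent to the manifold $\{\Xi=0\}$, so $\Xi(\Phi_t(\omega,y))=0$ for small $t$. Differentiating twice gives $D\Xi(y)w+D^2\Xi(y)(v,v)=0$. By (5.1), the limit above is $\Sigma(h)$.

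The functions $v(\cdot,x_0)$ form a subspace of $H$. Let $H_1$ be its closure in $H$. By a diagonal argument, the lemma holds for $h\in H_1$. It remains to show that $H_1=H$.

*Density.* We use two consequences of dominated convergence.

- If $h\in H$, $0\le\theta_k\le1$, and $\theta_kh\to h$ in $X$, then $\theta_kh\to h$ in $H$.
- If $g\in C_c^1(Y;Y)$ satisfies $g(y)\in L(y)$ on $K$, and $b\in H_0^1(\Omega)$ is bounded and compactly supported, then $b\,g(x_0)\in H_1$. This follows by mollifying $b$.

Put $K_j:=\{y\in K:\dim L(y)\ge j\}$. For $y'\in K$ in a small reduction neighborhood, $L(y')\supset\ker D\Xi(y')$. Equality holds iff $\Xi(y')=0$, because the lineality space of $T_Q(z)$ contains $z$.

Say that $h\in H$ is of *type* $j$ if it is bounded and compactly supported, and $x_0(\omega)$ lies in a fixed compact subset of $K_j$ for q.e. $\omega$ with $h(\omega)\ne0$. Functions of type $0$ are dense in $H$. This follows from Lemma 3.1(i) and multiplication by cutoffs $\chi(x_0/s)$, $s\to\infty$. We show by downward induction that functions of type $j$ belong to $H_1$. For $j=\ell+1$, such a function is zero.

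Let $h$ be of type $j$. Using a smooth partition of unity in $Y$, we may assume that its compact set $D$ lies in a small reduction neighborhood of a point $y\in K_j$. If $\dim L(y)>j$, then $h$ is of type $j+1$. Otherwise, choose $C^1$ fields $g_1,\dots,g_j$ with values in $\ker D\Xi$ and compact support in this neighborhood, which form an orthonormal basis of $\ker D\Xi$ on $D$. Then

$$h':=\sum_i\langle h,g_i(x_0)\rangle\,g_i(x_0)\in H_1.$$

The remainder $h'':=h-h'$ vanishes q.e. on $\{x_0\notin K_{j+1}\}$.

Choose an open set $O$ of small capacity that contains the exceptional sets and such that $x_0$ and $h''$ are continuous on $\Omega\setminus O$. Let $\pi\in H^1_0(\Omega)$ have small norm, with $0\le\pi\le1$ and $\pi=1$ on $O$. Consider

$$(1-\pi)\,(1-\varepsilon/|h''|)^+\,h''.$$

This function vanishes q.e. outside the compact set $\{\omega\in\operatorname{supp}h\setminus O:\ |h''(\omega)|\ge\varepsilon\}$, which $x_0$ maps onto a compact subset of $K_{j+1}$. Hence it is of type $j+1$ and belongs to $H_1$. Letting $\|\pi\|\to0$ and then $\varepsilon\to0$, we obtain convergence to $h''$ in $X$, and therefore in $H$. Thus $h\in H_1$. ☐

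**Lemma 6.2.** *Suppose that $K$ is simple and that strict complementarity holds. Let $(x_k,\lambda_k)$ and $t_k$ be as in Lemma 6.1, and let $\lambda_k+t_k\eta_k\in N_C(x_k+t_kh_k)$. If $h_k\to h$ weakly and $Ah_k+\eta_k\to p$ in norm, then $h_k\to h$ in norm, $h\in H$, and*

$$\langle Ah,h'\rangle+\Sigma(h,h')=\langle p,h'\rangle\quad\text{for all }h'\in H. \tag{6.3}$$

**Proof.** By Definitions 5.1 and 6.1, $\Sigma=+\infty$ outside $H$. Given $h'\in H$, take $h_k'$ from Lemma 6.1. The inequality $\langle\lambda_k+t_k\eta_k,h_k'-h_k\rangle\le0$ gives

$$-2\langle\lambda_k,h_k\rangle/t_k+2\langle Ah_k,h_k\rangle\le\Sigma(h')+2\langle Ah,h'\rangle-2\langle p,h'-h\rangle+o(1).$$

By Theorem 3.1, the lower limit of the first term is at least $\Sigma(h)$. Hence $\Sigma(h)<\infty$, and so $h\in H$. Taking $h'=h$, we get $\limsup\langle Ah_k,h_k\rangle\le\langle Ah,h\rangle$. By (1.2), this implies convergence in norm.

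For general $h'\in H$, we now get $\Sigma(h')-\Sigma(h)\ge2\langle p-Ah,h'-h\rangle$. This is equivalent to (6.3). ☐

**Theorem 6.1.** *Let $K$ be cone reducible and simple. Suppose that (1.2) and strict complementarity hold at $x_0$. Then $x_0$ is strongly regular iff, for $d=0$, problem (6.1) has only the zero solution. In that case, $\bar x(u)$ is Hadamard differentiable at $u_0$, and $D\bar x(u_0)d$ is the unique solution of (6.1).*

**Proof.** Suppose that the homogeneous problem has only the zero solution. Then there is $c>0$ such that

$$\|x'-x\|\le c\,\|A(x'-x)+\lambda'-\lambda\|$$

for all pairs in the graph of $N_C$ near $(x_0,\lambda_0)$. Otherwise, Lemma 6.2 with $p=0$ would produce a solution of norm one. Thus solutions of (1.3) are locally unique and satisfy a Lipschitz estimate.

To prove existence, let $s_0(q)$ be the solution of the coercive problem $q\in-\lambda_0+A_0(x-x_0)+N_C(x)$. It is Lipschitz continuous in $q$, and $s_0(0)=x_0$. The point $s_0(q)$ solves (1.3) for

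$$p=\Psi(q):=q+A_1(s_0(q)-x_0).$$

By local uniqueness, $\Psi$ is injective near $0$. An injective compact perturbation of the identity is an open mapping, by Schauder's theorem on invariance of domain. Hence $\Psi$ maps neighborhoods of $0$ onto neighborhoods of $0$, and $x_0$ is strongly regular.

Conversely, let $x_0$ be strongly regular. Apply Lemma 6.2 to the solutions of (1.3) with left-hand sides $t_kp$. It shows that (6.3) is solvable for every $p\in X^*$. By (1.2), the operator $H\to H^*$ defined by (6.3) is Fredholm of index zero. Its range contains the restrictions of all $p\in X^*$, which are dense in $H^*$. So the operator is onto, and hence injective.

Finally, let $t_k\downarrow0$ and $d_k\to d$. The quotients $h_k:=(\bar x(u_0+t_kd_k)-x_0)/t_k$ are bounded. Lemma 6.2 applies to each weakly convergent subsequence, with $p=-D_uF(x_0,u_0)d$. Therefore, $h_k$ converges in norm to the unique solution of (6.1), which is a bounded linear function of $d$. ☐

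The assumption that $K$ is simple cannot be weakened.

**Theorem 6.2.** *Let $K$ be cone reducible and not simple. Then for every $\Omega$, there are a quadratic function $f$, with Hessian of the form (1.2), and a local minimizer $x_0$ of $f$ on $C$ with the following properties. Strict complementarity holds at $x_0$, the homogeneous problem (6.1) has only the zero solution, and $x_0$ is not strongly regular.*

**Proof.** Take $y\in K$, a unit vector $\nu\in\operatorname{ri}(N_K(y))$, and $b\notin L(y)$ with $\hat\kappa_K(y,\nu,b)<\infty$. Let $D\subset\Omega$ be a closed ball. Choose $\psi\in C_c^\infty(\Omega;[0,1])$ with $\{\psi=1\}=D$, and a continuous $\theta\in H^1_0(\Omega)$ with $0<\theta\le1$. Put

$$x_0:=\psi y+(1-\psi)\theta e,\qquad\lambda_0:=\nu\,\mathbf 1_D\,d\omega.$$

Then $x_0=y$ on $D$, $x_0\in\operatorname{int}(K)$ outside $D$, and $\lambda_0\in N_C(x_0)$. An $H^1$ function that vanishes a.e. on a closed ball vanishes q.e. on it. Hence strict complementarity holds.

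Let $P$ be the orthogonal projector onto $L(y)^\perp$. For $c>0$, define

$$f(x):=-\langle\lambda_0,x\rangle+\frac12\|x-x_0\|^2-\frac c2\int_D|P(x-x_0)|^2\,d\omega.$$

For $h\in H$, we have $Ph=0$ on $D$, and so $\langle Ah,h\rangle+\Sigma(h)\ge\|h\|^2$. Thus the homogeneous problem has only the zero solution.

Suppose that $x_0$ is not a local minimizer. Then (4.1) holds along a sequence with $\|h_k\|=1$ and $h_k\to h$ weakly. It follows that $\langle\lambda_0,h\rangle=0$ and $h\in T_K(y)$ a.e. on $D$. Since $\nu\in\operatorname{ri}(N_K(y))$, this gives $Ph=0$ a.e. on $D$. Hence $\langle Ah_k,h_k\rangle\to1$, which contradicts (4.1).

On the other hand, $h:=\psi b$ satisfies $\Sigma(h)<\infty$ and $Ph\ne0$ on $D$. For large $c$, condition (i) of Theorem 4.1 therefore fails. Since $x_0$ is a local minimizer, it is not strongly regular. ☐
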